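# Path-Dependent Regret in Bandits with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multi-armed bandit problem with covariates in which performance is a functional of the empirical distribution of all realized outcomes, such as their mean-variance, conditional value-at-risk, or Gini welfare. The conditional outcome distributions are $\gamma$-Hölder in $d$ covariates. For three or more treatments and every Lipschitz functional that, like these examples, is not quasi-concave, we show that the minimax regret is of exact order
$$n^{-\gamma/(3\gamma+d)}(\log n)^{-(\gamma+d)/(3\gamma+d)}.$$
The rate is unchanged if all counterfactual outcomes are revealed. It is set by the speed at which the value of an optimal assignment rule can be estimated, which we determine exactly by a multiscale bias correction. Quasi-concave functionals admit the usual rate $n^{-\gamma/(2\gamma+d)}$, up to a logarithm.

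**Keywords**: Multi-Armed Bandit, Covariates, Risk Criteria, Non-Smooth Functional Estimation, Minimax Regret.

## 1 Introduction

In the standard multi-armed bandit problem, a decision maker assigns treatments one at a time and is judged by the average outcome. Two extensions are well understood separately. In the first, each subject arrives with covariates. If the outcome distributions are $\gamma$-Hölder in $d$ covariates, the minimax regret per subject is of order $n^{-\gamma/(2\gamma+d)}$, up to logarithms; cf. Rigollet and Zeevi (2010), Perchet and Rigollet (2013) and Hu et al. (2022). In the second, the decision maker is judged by a nonlinear functional of the empirical distribution of all outcomes, which leads to *path-dependent* regret; cf. Sani et al. (2012), Vakili and Zhao (2016) and Cassel et al. (2018). For the mean-variance criterion without covariates, the first two of these articles establish the minimax rate $n^{-1/3}$.

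Much less is known about the combination. Agrawal et al. (2016) and Do et al. (2023) allow covariates but require a concave objective. This excludes mean-variance, conditional value-at-risk and Gini welfare, which are *convex* in the distribution. Huang et al. (2021) allow general Lipschitz functionals, but evaluate a given policy from logged data. Kock et al. (2020) apply the functional to each subject's conditional distribution and add up the losses. They describe path-dependent regret as hard to treat with covariates, and do not analyze it. To our knowledge, its minimax rate has not been determined for any of the three criteria just named.

This article determines the rate for every Lipschitz functional that is not quasi-concave, every $\gamma>0$ and every $d$, provided there are at least three treatments. The rate is
$$\rho_n:=n^{-\frac{\gamma}{3\gamma+d}}(\log n)^{-\frac{\gamma+d}{3\gamma+d}}.$$
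It is polynomially slower than both rates above. The reason is that two very different outcome distributions can be nearly optimal while their mixtures are poor. The decision maker must then choose between them early, and so must know the *value* of an assignment rule before having learned the rule.

Estimating this value is a version of estimating the $L_1$-norm of a regression function. For Hölder balls in Gaussian white noise, Lepski et al. (1999) obtained the upper bound $(m\log m)^{-\gamma/(2\gamma+1)}$ at sample size $m$, and a lower bound smaller by a logarithmic factor. Han et al. (2020) showed that this upper bound is sharp over Besov balls with finite integrability index. We show that over Hölder balls, in our regression model, a strictly faster rate is attainable and optimal: the sup-norm estimation rate divided by $\log m$. The new ingredient is a bias correction whose degree decreases geometrically across spatial scales.

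Section 2 describes the framework and gives the lower bounds. Section 3 contains the estimation result, the policies and their regret bounds. All proofs are in the appendices.

## 2 The setup and two lower bounds

Subjects $t=1,\dots,n$ arrive sequentially. Subject $t$ has covariates $X_t\in[0,1]^d$ and potential outcomes $Y_{1,t},\dots,Y_{K,t}\in[0,1]$, where $K\ge2$. These vectors are i.i.d. with law $P$. A policy chooses the treatment $\pi_t$ as a measurable function of $X_t$, the history and an independent randomization, and then observes $Z_t:=Y_{\pi_t,t}$. It may depend on $n$. A *full-information* policy also sees all $K$ outcomes of earlier subjects.

Let $F^i(\cdot,x)$ be the conditional cdf of $Y_{i,t}$ given $X_t=x$. Fix $\gamma,L>0$ and $0<\underline c\le1\le\bar c$. Call $g:[0,1]^d\to\mathbb R$ *Hölder* if it is $\lceil\gamma\rceil-1$ times continuously differentiable and its Taylor polynomial $g_x$ of that degree at $x$ satisfies $|g(x')-g_x(x')|\le L\|x'-x\|_2^\gamma$ for all $x,x'$.

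**Assumption 2.1.** The law $P_X$ of $X_t$ has a density with values in $[\underline c,\bar c]$, and $F^i(y,\cdot)$ is Hölder for all $i$ and $y$.

We write $\mathcal P$ for the set of laws satisfying Assumption 2.1, and $\mathscr D$ for the set of cdfs of distributions on $[0,1]$. The functional $\mathsf T:\mathscr D\to\mathbb R$ is known and satisfies the following condition throughout.

**Assumption 2.2.** For all $F,G\in\mathscr D$, $|\mathsf T(F)-\mathsf T(G)|\le\|F-G\|_\infty$. Moreover, $\mathsf T$ evaluated at an empirical cdf is a Borel function of the data.

Other Lipschitz constants are covered by rescaling. For $\gamma\le1$, these are essentially the assumptions of Kock et al. (2020). Unless stated otherwise, constants $c,C>0$ depend only on $K,d,\gamma,L,\underline c,\bar c$, and in the lower bounds also on $\mathsf T$.

A *rule* is a measurable map $\delta$ from $[0,1]^d$ to probability vectors on the treatments. It produces the outcome cdf
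$$F_\delta:=\int\sum_i\delta_i(x)F^i(\cdot,x)\,dP_X(x).$$
Let $\mathcal A$ be the convex set of all $F_\delta$, and let $\mathsf T^*:=\sup_{F\in\mathcal A}\mathsf T(F)$. With $\hat F_n$ the empirical cdf of $Z_1,\dots,Z_n$, the path-dependent regret is
$$R_n(\pi,P):=\mathsf T^*-\mathbb E\,\mathsf T(\hat F_n).$$
One could instead compare with the best sequential policy that knows $P$. By Lemma A.1, this changes the regret by $O(\sqrt{\log n/n})$, which affects none of our results.

Our first lower bound shows that no nontrivial functional is easier than the mean.

**Theorem 2.3.** *If $\mathsf T$ is not constant, there are $c>0$ and $n_0$ such that every full-information policy satisfies*
$$\sup_{P\in\mathcal P}R_n(\pi,P)\ge c\,n^{-\gamma/(2\gamma+d)}\quad\text{for every }n\ge n_0.$$

The functional is *quasi-concave* if $\mathsf T((1-\tau)F+\tau G)\ge\min\{\mathsf T(F),\mathsf T(G)\}$ for all $F,G\in\mathscr D$ and $\tau\in[0,1]$. Expected utilities have this property. The following Lipschitz criteria do not.

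- The mean minus a positive multiple of the variance is strictly convex on any segment whose endpoints have different means, and such endpoints can have equal value.
- The Gini welfare $\int_0^1(1-F(y))^2dy$ is strictly convex on every segment, and distinct distributions can have equal value.
- The conditional value-at-risk $\max_z\{z-\alpha^{-1}\int(z-y)_+dF(y)\}$, with $\alpha\in(0,1)$, equals $\alpha/2$ at the uniform distribution and at the point mass at $\alpha/2$. It is smaller at their proper mixtures, because the two maximizers $z$ are unique and differ.

**Theorem 2.4.** *If $K\ge3$ and $\mathsf T$ is not quasi-concave, there are $c>0$ and $n_0$ such that every full-information policy satisfies*
$$\sup_{P\in\mathcal P}R_n(\pi,P)\ge c\,\rho_n\quad\text{for every }n\ge n_0.$$

Both proofs draw the conditional distributions from a single segment of mixtures, a device used by Kock et al. (2020). For Theorem 2.4 we combine it with the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011).

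## 3 The commit-and-steer policy

Our policies first spend $K\lceil\sqrt n\rceil$ subjects on constructing a grid, to which all later outcomes are rounded. Lemma A.2 shows that this adds $O(\log n/\sqrt n)$ to the regret. We therefore describe the policies for outcomes in a known set $\mathcal Y=\{y_1<\dots<y_N\}$ with $N\le2K\sqrt n$.

We identify a cdf supported on $\mathcal Y$ with the vector of its $N$ values, and write $F^i(x)$ for the vector corresponding to $F^i(\cdot,x)$. The point mass at $y$ corresponds to $\iota(y):=(\mathbf 1\{y\le y_k\})_{k\le N}$. Let $\mathscr E$ be the finite set of empirical cdfs of $n$ points from $\mathcal Y$. Every cdf on $\mathcal Y$ is within $1/n$ of an element of $\mathscr E$.

### 3.1 Estimating optimal values

For $u\in\mathcal U:=\{u\in\mathbb R^N:\|u\|_1\le1\}$, define
$$V(u):=\sup_{F\in\mathcal A}\langle u,F\rangle=\int\max_i\langle u,F^i(x)\rangle\,dP_X(x).$$
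This is the value of the best rule when outcome $y$ has utility $\langle u,\iota(y)\rangle$. Put
$$\varepsilon_m:=\frac1{\log m}\Big(\frac{\log m}{m}\Big)^{\gamma/(2\gamma+d)}.$$

**Theorem 3.1.** *For $m\ge\max(N,2)$, there is a way of assigning $m$ subjects and an estimator $\hat V$, continuous in $u$, such that*
$$\mathbb E\sup_{u\in\mathcal U}|\hat V(u)-V(u)|\le C\varepsilon_m$$
*for every $P\in\mathcal P$ with outcomes in $\mathcal Y$. The order $\varepsilon_m$ cannot be improved, even for binary outcomes, a single $u$, and full information.*

The idea is as follows. A pilot estimator has uniform error of order $A=(\log m/m)^{\gamma/(2\gamma+d)}$. We smooth the maximum at the finer resolution $\varepsilon\asymp A/\log m$ and correct the pilot by unbiased estimates of Taylor terms. A single Taylor expansion would need degree $\log m$ at a small bandwidth, where the noise is too large.

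Hölder smoothness offers a way out. The part of the regression function that first appears after $\ell$ halvings of the bandwidth is at most of order $A2^{-\ell\gamma}$ *everywhere*. It therefore needs only degree $2^{-\ell\gamma}\log m$. These degrees fall fast enough to offset the growing noise.

### 3.2 Steering the empirical distribution

The next routine moves the empirical distribution toward given targets. It implements Blackwell's (1956) approachability by online learning, as in Abernethy et al. (2011), and combines it with optimism, as in Agrawal and Devanur (2014). Its indices are those of Abbasi-Yadkori et al. (2011), applied to local polynomials; cf. Liu et al. (2021).

For a cube $Q$, let $\varphi_Q(x)$ be the vector of monomials of degree less than $\gamma$, in the coordinates that rescale $Q$ to $[0,1]^d$. Set $\varphi_Q=0$ outside $Q$.

> **Policy 1 (steering, on a block of at most $n$ consecutive rounds).** Partition $[0,1]^d$ into cubes of side $h_*:=1/\lceil n^{1/(2\gamma+d)}\rceil$. Below, $s$ ranges over the earlier rounds of the block. In round $t$:
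>
> 1. Let $u_t$ be the average of the $2N$ signed unit vectors $v$, with weights proportional to $\exp\{\sqrt{2\log(2N)/n}\,\sum_s\langle v,G_s-\iota(Z_s)\rangle\}$.
> 2. For $x\in Q$ and each $i$, put $\Sigma:=I+\sum_{s:\pi_s=i}\varphi_Q(X_s)\varphi_Q(X_s)^\top$ and $\omega_t^i(x):=C_0(\sqrt{\log n}\,\|\varphi_Q(x)\|_{\Sigma^{-1}}+h_*^\gamma)$. Let $U_t^i(x)$ be the projection onto $[-1,1]$ of
> $$\varphi_Q(x)^\top\Sigma^{-1}\sum_{s:\pi_s=i}\varphi_Q(X_s)\langle u_t,\iota(Z_s)\rangle+\omega^i_t(x).$$
> 3. Receive a target $G_t\in\mathscr E$ determined by the past.
> 4. Observe $X_t$ and assign a treatment maximizing $U_t^i(X_t)$.

Write $U_t:=\max_iU_t^i$ and $\bar V_t:=\int U_t\,dP_X$.

**Proposition 3.2.** *For a suitable constant $C_0$, with probability at least $1-C/n$ we have $\bar V_t\ge V(u_t)$ throughout the block. Moreover,*
$$\mathbb E\Big\|\sum_t\big(G_t-\iota(Z_t)\big)\Big\|_\infty\le\mathbb E\sum_t\big(\langle u_t,G_t\rangle-\bar V_t\big)+Cn^{1-\frac\gamma{2\gamma+d}}\log n.$$

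### 3.3 Upper bounds on the maximal regret

The main policy commits to a target distribution early, but continues to learn how to reach it.

> **Policy 2 (commit and steer).**
>
> 1. Use the first $m:=\lceil n\rho_n\rceil$ subjects to compute $\hat V$ from Theorem 3.1.
> 2. Choose $\hat G\in\mathscr E$ maximizing $\mathsf T(G)-\sup_{u\in\mathcal U}\{\langle u,G\rangle-\hat V(u)\}$.
> 3. Run Policy 1 on the remaining subjects, with $G_t\equiv\hat G$.

**Theorem 3.3.** *For every $K\ge2$, Policy 2, preceded by the rounding step, satisfies*
$$\sup_{P\in\mathcal P}R_n(\pi,P)\le C\rho_n\quad\text{for all large }n.$$

Together with Theorem 2.4, this gives the minimax rate up to constants. The rate solves $m/n\asymp\varepsilon_m$. The left side is the share of subjects treated before committing, and the right side is the accuracy available at that time.

If $\mathsf T$ is quasi-concave, changing the target is harmless and no commitment is needed. Run Policy 1 on all subjects. Put $\tilde V_1:=2$ and, for $t\ge2$,
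$$\tilde V_t:=\frac1{t-1}\sum_{s<t}U_t(X_s)+C_1\sqrt{h_*^{-d}\log n/t}.$$
Let $G_t$ maximize $\mathsf T$ over $\{G\in\mathscr E:\langle u_t,G\rangle\le\tilde V_t\}$, choosing arbitrarily if this set is empty.

**Theorem 3.4.** *If $\mathsf T$ is quasi-concave and $C_1$ is a suitable constant, this policy, preceded by the rounding step, satisfies*
$$\sup_{P\in\mathcal P}R_n(\pi,P)\le Cn^{-\gamma/(2\gamma+d)}\log n\quad\text{for all large }n.$$

**Remark 3.5 (Two treatments).** The condition $K\ge3$ cannot be dropped from Theorem 2.4. Let $K=2$, $\mathsf T_\pm(F):=\pm(\int y\,dF-1/2)$ and $\mathsf T:=\max(\mathsf T_+,\mathsf T_-)$, which is not quasi-concave. Since the maximum and minimum of two numbers add up to their sum,
$$\mathsf T_+^*-\mathsf T_-^*=\mathbb EY_{1,t}+\mathbb EY_{2,t}-1.$$
Estimate this difference from $O(n^{2/3})$ subjects, and apply Theorem 3.4 to the seemingly better of $\mathsf T_\pm$. The regret is $O(n^{-1/3}+n^{-\gamma/(2\gamma+d)}\log n)=o(\rho_n)$.

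## 4 Conclusion

We have determined the minimax path-dependent regret with covariates for three or more treatments. The result is exact up to constants for Lipschitz functionals that are not quasi-concave, and up to one logarithm for the other nonconstant ones. Our policies use the parameters of $\mathcal P$, and we make no claim about their computational cost. For two treatments the upper bounds remain valid, but we have not classified the functionals for which Theorem 3.3 is sharp.

# Appendices

## A Auxiliary results

Besides the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991), we use the following standard facts.

**(F1)** If $g$ is Hölder, $|g|\le1$, and $Q$ has side $h$, then $|g-\vartheta^\top\varphi_Q|\le Ch^\gamma$ on $Q$ for some $\vartheta$ with $\|\vartheta\|_2\le C$. This follows from the definition and the equivalence of norms on polynomials.

**(F2)** Let $S_1,\dots,S_J$ be sums of martingale differences, each with increments bounded by constants whose squares sum to at most $\sigma^2$. Then $\mathbb E\max_j|S_j|\le\sigma\sqrt{2\log(2J)}$.

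**(F3)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $\varphi_s$ be predictable vectors, let $\eta_s\in[-1,1]$ be martingale differences, and put $\Sigma_t=I+\sum_{s\le t}\varphi_s\varphi_s^\top$. With probability at least $1-\alpha$, for all $t$,
$$\Big\|\sum_{s\le t}\varphi_s\eta_s\Big\|^2_{\Sigma_t^{-1}}\le2\log\big(\det(\Sigma_t)^{1/2}/\alpha\big).$$

**(F4)** (Cai and Low, 2011, Lemma 1, with Bernstein's theorem on approximating $|t|$.) For every even $D\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ and $\int|t|\,d\nu_1-\int|t|\,d\nu_0\asymp1/D$.

Let $\delta_t(x)$ be the conditional law of $\pi_t$ given the past and $X_t=x$. Put $\bar F_n:=n^{-1}\sum_tF_{\delta_t}$, which belongs to $\mathcal A$. Let $\mu$ be the sum of the $K$ marginal outcome laws. It has mass $K$ and is at least as large, on every Borel set, as any distribution in $\mathcal A$.

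**Lemma A.1.** *Every full-information policy satisfies $\mathbb E\|\hat F_n-\bar F_n\|_\infty\le C\sqrt{\log n/n}$ for $n\ge2$.*

*Proof.* Choose at most $Kn+2$ points, including $0$ and $1$, such that the open intervals between neighbours have $\mu$-mass at most $1/n$. By monotonicity, $\|\hat F_n-\bar F_n\|_\infty$ is at most $1/n$ plus the largest discrepancy among the values and left limits at these points. Each discrepancy is an average of $n$ martingale differences bounded by one. Apply (F2). ∎

**Lemma A.2.** *Give each treatment to $k:=\lceil\sqrt n\rceil$ subjects, and let $\mathcal Y$ consist of their outcomes and the point $1$. Treat the other $n':=n-Kk$ subjects by a policy to which outcomes are reported after rounding up to $\mathcal Y$. Suppose that, for each $\mathcal Y$, this policy has regret at most $B$ at horizon $n'$ for all laws in $\mathcal P$ with outcomes in $\mathcal Y$. Then the overall regret is at most $B+C\log n/\sqrt n$ on $\mathcal P$.*

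*Proof.* Rounding turns $F$ into $F^\circ$, where $F^\circ(y)=F(z)$ for the largest $z\in\mathcal Y$ with $z\le y$, and $F^\circ(y)=0$ if there is none. Hence the rounded law belongs to $\mathcal P$, its attainable set is $\{F^\circ:F\in\mathcal A\}$, and $\|F^\circ-G^\circ\|_\infty\le\|F-G\|_\infty$.

Let $\Gamma$ be the largest $\mu$-mass of an interval disjoint from $\mathcal Y$. Then $\|F-F^\circ\|_\infty\le\Gamma$ for $F\in\mathcal A$, so rounding lowers $\mathsf T^*$ by at most $\Gamma$. By the quantile transform, $\Gamma$ is at most a sum of $K$ maximal spacings of $k$ uniform variables. Thus $\mathbb E\Gamma\le C\log n/\sqrt n$.

Let $F'$ be the empirical cdf of the last $n'$ outcomes. Lemma A.1, applied conditionally on the first $Kk$ rounds, gives $\mathbb E\|F'-(F')^\circ\|_\infty\le\mathbb E\Gamma+C\sqrt{\log n/n}$. Finally, $\|\hat F_n-F'\|_\infty\le Kk/n$. The claim follows from Assumption 2.2. ∎

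## B Proofs of results in Section 2

Given $H_0,H_1\in\mathscr D$, put $J_\tau:=(1-\tau)H_0+\tau H_1$ and $\psi(\tau):=\mathsf T(J_\tau)$. The function $\psi$ is Lipschitz on $[0,1]$.

Hölder functions $\tau_1,\dots,\tau_K$ with values in $[0,1]$ define a law in $\mathcal P$ as follows. The covariate $X$ is uniform. Given $X$, draw independent labels $\xi_i\sim\mathrm{Ber}(\tau_i(X))$, and then independent outcomes $Y_i\sim H_{\xi_i}$. For this law,
$$\mathcal A=\{J_\tau:\tau_-\le\tau\le\tau_+\},\qquad\tau_-:=\int\min_i\tau_i,\quad\tau_+:=\int\max_i\tau_i.$$
Moreover, $\bar F_n=J_{\bar\tau}$ with $\bar\tau:=n^{-1}\sum_t\int\sum_i\delta_{t,i}\tau_i$. By Lemma A.1,
$$R_n(\pi,P)\ge\mathbb E[\mathsf T^*-\psi(\bar\tau)]-C\sqrt{\log n/n},\qquad\text{and}\qquad\mathsf T^*-\psi(\bar\tau)\ge0.\tag{1}$$

Fix a nonzero smooth function $g$ with compact support in $(0,1)^d$ and $0\le g\le1$. For a partition into $M=h^{-d}$ cubes of side $h$, let $g_Q$ be its copy rescaled to $Q$. For $\theta\in[-1,1]^M$, put
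$$f_\theta:=A\sum_Q\theta_Qg_Q,\qquad A:=c_0h^\gamma.$$
All these functions are Hölder if $c_0$ is a small enough constant.

### B.1 Proof of Theorem 2.3

Choose $H_0,H_1$ with $\psi(0)<\psi(1)$. Since $\psi$ is absolutely continuous, $\psi'(b)>0$ for some $b\in(0,1)$. Take $h=1/\lceil n^{1/(2\gamma+d)}\rceil$, $\tau_2=b+f_\theta$, and $\tau_i\equiv b$ for $i\ne2$. Let the $\theta_Q$ be independent uniform signs. Both $\tau_+$ and $\bar\tau$ are within $A$ of $b$, so, uniformly,
$$\mathsf T^*-\psi(\bar\tau)\ge\psi'(b)(\tau_+-\bar\tau)-o(A).$$

Flipping one sign changes the law of all the data by Kullback–Leibler divergence at most $CnA^2h^d\le Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. Hence $\mathbb E[\theta_Q\delta_{t,2}(x)]\le1/4$ for all $Q,t,x$, where the expectation includes the prior. It follows that
$$\mathbb E(\tau_+-\bar\tau)=\mathbb E\int(f_\theta)_+-\frac1n\sum_t\mathbb E\int f_\theta\,\delta_{t,2}\ge A\|g\|_1\Big(\frac12-\frac14\Big).$$
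Equation (1) completes the proof. ∎

### B.2 Proof of Theorem 2.4

**Lemma B.1.** *Fix $b\in(0,1)$. For large $m$ there are numbers $b'\to b$ and $\Delta\asymp\varepsilon_m$, and priors $\Pi_0,\Pi_1$ on Hölder functions $f$ with $\|f\|_\infty\to0$ uniformly, such that the following holds as $m\to\infty$.*

*(i) With probability tending to one, $b'+\int f_+$ is within $\Delta/2$ of $b-\Delta$ under $\Pi_0$, and within $\Delta/2$ of $b+\Delta$ under $\Pi_1$.*

*(ii) Given $f$, let $(X_t,\xi_t)_{t\le m}$ be i.i.d., with $X_t$ uniform and $\xi_t\sim\mathrm{Ber}(b'+f(X_t))$. The total variation distance between the laws of this sample under the two priors tends to zero.*

*Proof.* Take $h=1/\lceil(m/\log m)^{1/(2\gamma+d)}\rceil$ and $D=2\lceil2\log m\rceil$. Under $\Pi_k$, let $f=f_\theta$, with the $\theta_Q$ i.i.d. from the measure $\nu_k$ in (F4). Then
$$\int f_+=A\|g\|_1M^{-1}\sum_Q(\theta_Q)_+$$
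has mean $I_k:=\frac12A\|g\|_1\int|t|\,d\nu_k$ and standard deviation at most $A/\sqrt M$. Put $\Delta:=(I_1-I_0)/2\asymp A/D$ and $b':=b-(I_0+I_1)/2$. Since $A/\sqrt M=o(\Delta)$, Chebyshev's inequality gives (i).

For (ii), condition on the covariates. Under either prior, different cubes are then independent. Put $\sigma^2:=b'(1-b')$. Relative to independent $\mathrm{Ber}(b')$ labels, the $N_Q$ labels in $Q$ have density
$$\int\prod_{t:X_t\in Q}\Big(1+A\theta\, g_Q(X_t)\frac{\xi_t-b'}{\sigma^2}\Big)\,d\nu_k(\theta).$$
Expand the product. Terms of degree at most $D$ agree for $k=0,1$, and products over distinct sets of indices are orthogonal. The squared $L_2$-distance between the two densities is therefore at most $4\sum_{j>D}\binom{N_Q}{j}(A/\sigma)^{2j}$.

We have $\mathbb E\binom{N_Q}j\le(m/M)^j/j!$. For small $c_0$, we also have $mA^2/(M\sigma^2)\le D/e^2$. Summing over cubes and using Jensen's inequality, the total variation distance is at most
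$$M\Big(\sum_{j>D}\frac{(D/e^2)^j}{j!}\Big)^{1/2}\le M\Big(\sum_{j>D}e^{-j}\Big)^{1/2}\le Mm^{-2}\to0.\qquad∎$$

**Step 1: A valley with nonzero slopes.** Since $\mathsf T$ is not quasi-concave, we can choose $H_0,H_1$ and $\tau_0$ with $\psi(\tau_0)<\min\{\psi(0),\psi(1)\}$. A Lipschitz function of one variable maps the set where its derivative vanishes or fails to exist onto a null set. Choose a level $\lambda$ outside this null set, with $\psi(\tau_0)<\lambda<\min\{\psi(0),\psi(1)\}$.

Let $(a,b)$ be the component of $\{\psi<\lambda\}$ containing $\tau_0$. Then $0<a<b<1$, $\psi(a)=\psi(b)=\lambda$, and $\psi'(a)<0<\psi'(b)$. By compactness, for some $c>0$,
$$\psi(\tau)\le\lambda-c\min(\tau-a,b-\tau)\ \text{ on }[a,b],\qquad\psi(b+t)\ge\lambda+ct\ \text{ for small }t>0.\tag{2}$$

**Step 2: The instances.** Apply Lemma B.1 with $m=\lceil C'n\rho_n\rceil$. The sequence $\varepsilon_m$ is eventually decreasing, and $\varepsilon_{\lceil n\rho_n\rceil}\asymp\rho_n$. We can therefore fix $C'$ so large that, for large $n$,
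$$(b-a)m/(4n)\ge2\Delta,\qquad\Delta\asymp\rho_n.\tag{3}$$
Set $\tau_1\equiv a$, $\tau_2=b'+f$, and $\tau_i\equiv b'$ for $i\ge3$. For large $n$, every $\tau_i$ with $i\ge2$ exceeds $a+(b-a)/2$ everywhere. In particular, $\tau_-=a$ and $\tau_+=b'+\int f_+$.

**Step 3: Early assignments cannot be undone.** Let $p:=m^{-1}\sum_{t\le m}\int\delta_{t,1}$, a function of the first $m$ rounds. Every round contributes a number in $[a,\tau_+]$ to the average $\bar\tau$. Considering the first $m$ rounds separately gives
$$a+(1-p)\frac{(b-a)m}{2n}\le\bar\tau\le\tau_+-p\,\frac{(b-a)m}{2n}.$$
Suppose the event in Lemma B.1(i) occurs, and use (2) and (3).

- Under $\Pi_1$, if $p\ge1/2$, then $\bar\tau\in[a,b]$. Thus $\psi(\bar\tau)\le\lambda$, whereas $\mathsf T^*\ge\psi(b+\Delta/2)\ge\lambda+c\Delta/2$.
- Under $\Pi_0$, if $p<1/2$, then $\bar\tau\in[a+2\Delta,b-\Delta/2]$. Thus $\psi(\bar\tau)\le\lambda-c\Delta/2$, whereas $\mathsf T^*\ge\psi(a)=\lambda$.

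All data from the first $m$ rounds can be generated from the covariates and the labels of treatment 2, without knowing $f$. By Lemma B.1(ii), the probability of $\{p\ge1/2\}$ under $\Pi_1$ and that of $\{p<1/2\}$ under $\Pi_0$ sum to at least $1-o(1)$. Averaging (1) over the two priors gives
$$\sup_{P\in\mathcal P}R_n(\pi,P)\ge(1-o(1))c\Delta/4-C\sqrt{\log n/n}.$$
Since $\Delta\asymp\rho_n$, the theorem follows. ∎

## C Proofs of results in Section 3

### C.1 Proof of Theorem 3.1

We may assume that $m$ is large. Unbiased estimation of an approximating polynomial goes back to Lepski et al. (1999). Estimating Taylor terms from independent subsamples is used by Koltchinskii and Li (2023), and telescoping across resolutions is familiar from multilevel Monte Carlo (Giles, 2008).

**Step 0: Parameters and sample splitting.** Put
$$h:=1/\lceil(m/\log m)^{1/(2\gamma+d)}\rceil,\qquad M:=h^{-d},\qquad A:=h^\gamma,$$
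so that $m/M\asymp A^{-2}\log m$. For constants $C_2\ge1$ and $\kappa\in(0,1]$, to be chosen in this order, put
$$D:=\lfloor\kappa\log m\rfloor,\quad\varepsilon:=A/D,\quad\Lambda:=\lceil\gamma^{-1}\log_2D\rceil,\quad D_\ell:=\lceil C_2D2^{-\ell\gamma}\rceil\quad(0\le\ell\le\Lambda).$$
Until $\kappa$ is chosen in Step 4, no constant depends on it, although the threshold for "large $m$" may. Since $2^{(\Lambda-1)\gamma}<D\le2^{\Lambda\gamma}$,
$$\sum_\ell(1+\ell)D_\ell\le CD,\qquad\sum_\ell2^{-D_\ell}\le C.\tag{4}$$

Partition $[0,1]^d$ into $M$ cubes of side $h$. For the first $\lfloor m/2\rfloor$ subjects, cycle through the treatments within each cube. By Chernoff's inequality, with probability at least $1-1/m$, every pair of a cube and a treatment receives at least $\underline cm/(5KM)$ observations. Condition on the cubes into which these subjects fall, and suppose this event occurs. The observations are then independent. Those for $(Q,i)$ have the law of $(X_t,Y_{i,t})$ given $X_t\in Q$.

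For each pair, use half of the observations as a pilot sample. From the other half, form disjoint batches indexed by $(\ell,j)$, where $0\le\ell\le\Lambda$ and $1\le j\le D_\ell$. Each batch has $s:=\lfloor c_1A^{-2}\rfloor$ observations per pair. By (4), this is possible for a small constant $c_1$. The covariates $X'_1,\dots,X'_{m'}$ of the remaining $m':=\lceil m/2\rceil$ subjects serve as evaluation points.

**Step 1: Local least squares.** Fix a pair $(Q,i)$, a batch, and $\ell\le\Lambda$. Split $Q$ into $2^{\ell d}$ congruent cubes $B$. On $B$, define
$$\Sigma:=\frac{2^{\ell d}}s\sum_t\varphi_B(X_t)\varphi_B(X_t)^\top,\qquad\hat F^i_\ell(x):=\frac{2^{\ell d}}s\sum_t\varphi_B(x)^\top\Sigma^{-1}\varphi_B(X_t)\,\iota(Z_t),$$
where the sums run over the batch. By Assumption 2.1, the eigenvalues of $\mathbb E\Sigma$ lie in $[2\lambda_0,1/(2\lambda_0)]$ for a known $\lambda_0>0$. If those of $\Sigma$ are not all in $[\lambda_0,1/\lambda_0]$, set $\hat F^i_\ell:=0$ on $B$ instead. By Hoeffding's inequality, this has probability at most $m^{-2}$, because $2^{\ell d}$ is at most polylogarithmic in $m$ while $s$ grows polynomially.

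Otherwise, $B$ contains at most $Cs2^{-\ell d}$ sample points, each with weight at most $C2^{\ell d}/s$ in absolute value. Least squares reproduces polynomials, so (F1) bounds the bias given the covariates by $CA2^{-\ell\gamma}$. Uniformly over $x\in B$, the stochastic error is at most $C2^{\ell d}/s$ times
$$\max_r\max_y\Big|\sum_t\varphi_{B,r}(X_t)\big(\mathbf 1\{Z_t\le y\}-F^i(y,X_t)\big)\Big|,$$
where $r$ indexes the monomials. Symmetrize, order the $Z_t$, and apply Doob's inequality. This bounds the conditional second moment of the last display by $Cs2^{-\ell d}$. Summing over $B$ for the second inequality below, we obtain
$$\sup_{x\in Q}\|\mathbb E\hat F^i_\ell(x)-F^i(x)\|_\infty\le CA2^{-\ell\gamma},\qquad\mathbb E\sup_{x\in Q}\|\hat F^i_\ell(x)-F^i(x)\|_\infty^2\le C4^{\ell d}A^2.\tag{5}$$

Let $\tilde F^i$ be the same estimator with $\ell=0$, computed from the pilot sample, whose size is at least $cA^{-2}\log m$. Hoeffding's inequality and a union bound over cubes, treatments, monomials and the $N\le m$ thresholds give, with probability at least $1-C/m$,
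$$\max_i\sup_x\|\tilde F^i(x)-F^i(x)\|_\infty\le CA.\tag{6}$$
The constants in (6) and in the first part of (5) do not depend on $C_2$ or $c_1$.

**Step 2: The multiscale correction.** In this step and the next, $\|\cdot\|$ is the maximum norm on $\mathbb R^K$, and $\partial_v$ is the derivative in direction $v$. For smooth $g$, let $[g]$ be the smallest number such that
$$\sup_z|\partial_{v_1}\cdots\partial_{v_k}g(z)|\le[g]\,\varepsilon^{1-k}\prod_{r\le k}\|v_r\|\quad\text{for all }k\ge1\text{ and }v_1,\dots,v_k.$$

There is a function $\Phi$ with $|\Phi(z)-\max_iz_i|\le C\varepsilon$ and $[\Phi]\le C$. To construct it, take real Schwartz functions $\chi,\tilde\chi$ on $\mathbb R^K$ such that $\int\chi=1$, the Fourier transform of $\chi$ has compact support, and that of $\tilde\chi$ equals one on this support. Then $\chi*\tilde\chi=\chi$. After a common dilation, $\|\partial_v\tilde\chi\|_{L_1}\le\|v\|$. Let $\Phi$ be the convolution of the maximum with $\varepsilon^{-K}\chi(\cdot/\varepsilon)$. The approximation bound holds because the maximum is Lipschitz. For the bound on $[\Phi]$, place the first derivative on the maximum, and each further derivative on a separate rescaled copy of $\tilde\chi$.

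For $z_0\in\mathbb R^K$ and an array $z=(z_{\ell,j})$ of vectors in $\mathbb R^K$, define
$$\Psi(z_0,z):=\Big[\prod_{\ell=0}^\Lambda\ \sum_{k=0}^{D_\ell}\frac1{k!}\,\partial_{z_{\ell,1}}\cdots\partial_{z_{\ell,k}}\Big]\Phi\,(z_0).$$

*Claim (a).* If the $z_{\ell,j}$ are independent with means $\mu_\ell$, and $\|\mu_\ell\|\le\varepsilon D_\ell/(2e)$, then
$$\Big|\mathbb E\Psi(z_0,z)-\Phi\Big(z_0+\sum_\ell\mu_\ell\Big)\Big|\le C\varepsilon.$$

By multilinearity and independence, the expectation equals $(\prod_\ell\mathcal T_\ell)\Phi(z_0)$, where $\mathcal T_\ell:=\sum_{k\le D_\ell}\partial_{\mu_\ell}^k/k!$. Write $\mathcal T_\ell=\mathcal S_\ell+\mathcal R_\ell$, where $\mathcal S_\ell$ is translation by $\mu_\ell$. We have $(\|\mu_\ell\|/\varepsilon)^{D_\ell+1}/(D_\ell+1)!\le2^{-D_\ell}$. Taylor's theorem, applied to $g$ and to its derivatives, therefore gives
$$\sup|\mathcal R_\ell g|\le\varepsilon2^{-D_\ell}[g],\qquad[\mathcal R_\ell g]\le2^{-D_\ell}[g].$$
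Translations preserve both the supremum and $[\cdot]$. In the expansion of $\prod_\ell(\mathcal S_\ell+\mathcal R_\ell)\Phi$, the terms containing a remainder thus total at most $\varepsilon[\Phi]\prod_\ell(1+2^{-D_\ell})$. By (4), this is at most $C\varepsilon$.

*Claim (b).* Suppose $\|z_{\ell,j}\|,\|z'_{\ell,j}\|\le\zeta_{\ell,j}$ for all $(\ell,j)$, and put
$$W:=\prod_{\ell,j}e\Big(1+\frac{\zeta_{\ell,j}}{\varepsilon D_\ell}\Big).$$
Then $|\Psi(z_0,z)-\Phi(z_0)|\le C\varepsilon W$. If all coordinates of $(z_0,z)$ and $(z'_0,z')$ differ by at most $\beta$, then $|\Psi(z_0,z)-\Psi(z_0',z')|\le C(\Lambda+2)W\beta$.

Indeed, a product of $k$ of the numbers $\zeta_{\ell,j}/\varepsilon$, with distinct indices $j$, is at most $D_\ell^k\prod_j(1+\zeta_{\ell,j}/(\varepsilon D_\ell))$. Since $\sum_kD_\ell^k/k!\le e^{D_\ell}$, the first bound follows from the definition of $[\Phi]$. Changing $z_0$ introduces one more derivative and costs at most $[\Phi]W\beta$. Changing the $k$ directions at level $\ell$ one at a time replaces $D_\ell^k/k!$ by $(\beta/\varepsilon)kD_\ell^{k-1}/k!$. This again costs at most $[\Phi]W\beta$ per level.

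**Step 3: The estimator, its bias and its size.** Define the following vectors in $\mathbb R^K$:
$$\theta(x,u):=(\langle u,F^i(x)\rangle)_i,\qquad z_0(x,u):=(\langle u,\tilde F^i(x)\rangle)_i,$$
$$z_{\ell,j}(x,u):=(\langle u,\hat F^i_\ell(x)-\hat F^i_{\ell-1}(x)\rangle)_i.$$
In the last line, both estimators use batch $(\ell,j)$, except that $\hat F^i_{-1}:=\tilde F^i$. Let $\hat V(u)$ be the projection onto $[-1,1]$ of
$$\frac1{m'}\sum_t\Psi\big(z_0(X'_t,u),z(X'_t,u)\big).$$
If the sample sizes in Step 0 are not reached, set $\hat V:=0$. That event and the failure of (6) together contribute $O(1/m)$ to the risk. From now on, condition also on the evaluation points and on a pilot satisfying (6). Put
$$\Xi(x,u):=\Psi(z_0(x,u),z(x,u))-\max_i\theta_i(x,u).$$

By (5) and (6), the mean $\mu_\ell$ of $z_{\ell,j}(x,u)$ has norm at most $CA2^{-\ell\gamma}=C\varepsilon D2^{-\ell\gamma}$. Choose $C_2$ so large that Claim (a) applies. All batches have the same law, so the means telescope, and $z_0+\sum_\ell\mu_\ell$ is within $CA2^{-\Lambda\gamma}\le C\varepsilon$ of $\theta$. Hence
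$$|\mathbb E\,\Xi(x,u)|\le C\varepsilon\quad\text{for all }x,u.\tag{7}$$

For a cube $Q$, let $W_Q$ be the number $W$ formed from $\zeta_{\ell,j}:=\sup_{x\in Q,u\in\mathcal U}\|z_{\ell,j}(x,u)\|$. Its definition implies $W_Q\ge D$ and $W_Q\ge\zeta_{\ell,j}/\varepsilon$. Claim (b) and (6) therefore give
$$|\Xi(x,u)|\le C\varepsilon W_Q\quad\text{for all }x\in Q,\ u\in\mathcal U.\tag{8}$$
The $\zeta_{\ell,j}$ are independent. Their $L_2$-norms are at most $C2^{\ell d}A$ by (5) and (6), and $\varepsilon D_\ell\ge A2^{-\ell\gamma}$. Using (4), we find a constant $C_3$ such that
$$(\mathbb EW_Q^2)^{1/2}\le\prod_\ell\big(C2^{\ell(d+\gamma)}\big)^{D_\ell}\le e^{C_3D}=:w.\tag{9}$$
This is where the geometric decay of the degrees is needed.

**Step 4: Uniformity in $u$.** Call $Q$ *good* if $W_Q\le w^2$. Let $\hat p_Q$ be the fraction of evaluation points in $Q$, and set
$$S_Q(u):=\frac{\mathbf 1\{Q\text{ good}\}}{m'}\sum_{t:X'_t\in Q}\Xi(X'_t,u).$$
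These processes are independent across cubes, and $|S_Q|\le C\varepsilon w^2\hat p_Q$. By (9), $\mathbb E[W_Q\mathbf 1\{W_Q>w^2\}]\le1$. Equations (7) and (8), followed by symmetrization with independent signs $\sigma_Q$, yield
$$\mathbb E\sup_u\Big|\frac1{m'}\sum_t\Xi(X'_t,u)\Big|\le C\varepsilon+2\,\mathbb E\sup_u\Big|\sum_Q\sigma_QS_Q(u)\Big|.\tag{10}$$

Fix all the data. Let $v(u)$ list the coordinates of $\theta$, $z_0$ and all $z_{\ell,j}$ at the evaluation points in good cubes. This vector is linear in $u$ and has at most $m^2$ coordinates. By Claim (b) and $\Lambda+2\le Cw$,
$$\sum_Q|S_Q(u)-S_Q(u')|\le Cw^3\|v(u)-v(u')\|_\infty.$$
It therefore suffices to cover $v(\mathcal U)$ at a radius of order $\beta:=\varepsilon/w^3$.

Take a coarser cubic partition, with side $h_1\asymp h^{2\gamma/(2\gamma+d)}$. For a signed unit vector $u$, approximate each $\theta_i(\cdot,u)$ by a piecewise polynomial on this partition, using (F1). Use these polynomials for both the $\theta$- and the $z_0$-coordinates, and use zero for the other coordinates. This writes $v(u)=v'+v''$. The vector $v'$ has maximum norm at most $C$ and lies in a subspace of dimension at most $Ch_1^{-d}$ that does not depend on $u$. The remainder satisfies
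$$\|v''\|_\infty\le\varrho:=C(h_1^\gamma+\varepsilon w^2).$$
The set $v(\mathcal U)$ is contained in the sum of the convex hulls of the $2N$ vectors $v'$ and the $2N$ vectors $v''$.

By a volume argument, the first hull has a $\beta$-net of log-cardinality at most $Ch_1^{-d}\log m$. For the second we use Maurey's sampling argument. By Hoeffding's inequality, each of its points is within $\beta$ of an average of $\lceil C(\varrho/\beta)^2\log m\rceil$ of the vectors $v''$. This gives a net of log-cardinality at most $C(\varrho/\beta)^2\log^2m$. Now
$$\varrho/\beta\le Cw^5(h_1/h)^\gamma,\qquad h_1^{-d}\asymp(h_1/h)^{2\gamma}\asymp M^{2\gamma/(2\gamma+d)}.$$
Thus $v(\mathcal U)$ contains a $4\beta$-net of log-cardinality at most $Cw^{10}M^{2\gamma/(2\gamma+d)}\log^2m$.

Apply (F2) to this net. Then average over the evaluation points, using $\mathbb E\sum_Q\hat p_Q^2\le C/M$. The right side of (10) is, on average, at most
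$$C\varepsilon\big(1+w^7M^{-d/(4\gamma+2d)}\log m\big).$$
Here $w\le m^{C_3\kappa}$, while $M$ grows polynomially in $m$. For a small enough constant $\kappa$, the display is at most $C\varepsilon$, and $\varepsilon\asymp\varepsilon_m$.

**Step 5: Combining.** Symmetrization, the contraction inequality applied repeatedly through $\max(a,b)=(a+b+|a-b|)/2$, and (F2) give
$$\mathbb E\sup_u\Big|\frac1{m'}\sum_t\max_i\theta_i(X'_t,u)-V(u)\Big|\le C\sqrt{\log(2N)/m}=o(\varepsilon_m).$$
Projection onto $[-1,1]$ cannot increase the error, so the upper bound follows.

For the lower bound, take binary outcomes and apply Lemma B.1 with $b=1/2$. Give one treatment the success probability $b'+f$, and all others $b'$. For $u=(-1,0)$ we have $V(u)=b'+\int f_+-1$. An estimator with maximal risk $o(\varepsilon_m)$ along a subsequence would distinguish the two priors by part (i) of the lemma, contradicting part (ii). ∎

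### C.2 Proof of Proposition 3.2

Fix a cube $Q$, a treatment $i$ and $y\in\mathcal Y$. By (F1), $F^i(y,\cdot)=\vartheta^\top\varphi_Q+r$ on $Q$, with $|r|\le Ch_*^\gamma$. Put $\eta_s:=\mathbf 1\{Z_s\le y\}-F^{\pi_s}(y,X_s)$. The ridge estimate of $F^i(y,x)$ implicit in Policy 1 has error
$$\varphi_Q(x)^\top\Sigma^{-1}\Big(-\vartheta+\sum_s\varphi_Q(X_s)r(X_s)+\sum_s\varphi_Q(X_s)\eta_s\Big)-r(x),$$
where the sums run over earlier rounds of the block with $X_s\in Q$ and $\pi_s=i$.

We bound the $\Sigma^{-1}$-norms of the three vectors in parentheses. The first is at most $C$. The second is at most $(\sum_sr(X_s)^2)^{1/2}$, which is at most $C$ if $Q$ receives no more than $2\bar cnh_*^d$ covariates. The third is at most $C\sqrt{\log n}$ by (F3). By Chernoff's inequality and a union bound, all this holds for every $Q,i,y,t$ with probability at least $1-C/n$.

On this event, since $\|u_t\|_1\le1$, a suitable $C_0$ gives
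$$0\le U_t^i(x)-\langle u_t,F^i(x)\rangle\le2\omega_t^i(x)\quad\text{for all }t,i,x.\tag{11}$$
In particular, $\bar V_t\ge V(u_t)$.

Each observation multiplies the determinant of its matrix $\Sigma$ by $1+\|\varphi_Q(X_t)\|^2_{\Sigma^{-1}}$. These squared norms are bounded by a constant, so they sum to at most $C\log n$ for each pair $(Q,i)$. By the Cauchy–Schwarz inequality,
$$\sum_t\omega_t^{\pi_t}(X_t)\le C\sqrt{nh_*^{-d}}\log n+Cnh_*^\gamma\le Cn^{1-\frac\gamma{2\gamma+d}}\log n.$$
Both $U_t$ and $u_t$ are determined by the past. Hence $\mathbb E\bar V_t=\mathbb EU_t(X_t)$ and $\mathbb E\langle u_t,\iota(Z_t)\rangle=\mathbb E\langle u_t,F^{\pi_t}(X_t)\rangle$. With (11), and a contribution of $O(1)$ from the exceptional event, this gives
$$\mathbb E\sum_t\big(\bar V_t-\langle u_t,\iota(Z_t)\rangle\big)\le Cn^{1-\frac\gamma{2\gamma+d}}\log n.$$

Finally, the regret bound for exponential weights with $2N$ experts and payoffs in $[-1,1]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
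$$\Big\|\sum_t(G_t-\iota(Z_t))\Big\|_\infty\le\sum_t\langle u_t,G_t-\iota(Z_t)\rangle+\sqrt{2n\log(2N)}.$$
Combine the last two displays. ∎

### C.3 Proof of Theorem 3.3

By Lemma A.2, we may assume that the outcomes lie in $\mathcal Y$. For large $n$ we have $N\le m$, so Theorem 3.1 applies. Put
$$\eta:=\sup_u|\hat V(u)-V(u)|,\qquad\mathsf d(G):=\sup_u\{\langle u,G\rangle-V(u)\}\ge0.$$
For every $F\in\mathcal A$, there is $G\in\mathscr E$ with $\|G-F\|_\infty\le1/n$. This $G$ satisfies $\mathsf d(G)\le1/n$ and $\mathsf T(G)\ge\mathsf T(F)-1/n$. The definition of $\hat G$ therefore implies
$$\mathsf T(\hat G)-\mathsf d(\hat G)\ge\mathsf T^*-2/n-2\eta.$$

Whenever $\bar V_t\ge V(u_t)$, we have $\langle u_t,\hat G\rangle-\bar V_t\le\mathsf d(\hat G)$. By Proposition 3.2,
$$\mathbb E\|\hat F_n-\hat G\|_\infty\le m/n+\mathbb E\,\mathsf d(\hat G)+Cn^{-\gamma/(2\gamma+d)}\log n.$$
Since $\mathsf T(\hat F_n)\ge\mathsf T(\hat G)-\|\hat F_n-\hat G\|_\infty$, Theorem 3.1 yields
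$$R_n(\pi,P)\le m/n+C\varepsilon_m+Cn^{-\gamma/(2\gamma+d)}\log n.$$
The first two terms are of order $\rho_n$, and the third is $o(\rho_n)$. ∎

### C.4 Proof of Theorem 3.4

Again assume that the outcomes lie in $\mathcal Y$. On each cube, $U_t$ is the projection onto $[-1,1]$ of a function
$$\max_i\{a_i^\top\varphi_Q+\|B_i\varphi_Q\|_2\},$$
with vectors $a_i$ and matrices $B_i$ whose entries are bounded by $Cn$. Discretizing the entries gives a $1/n$-net of all such functions, in the supremum norm, of log-cardinality at most $Ch_*^{-d}\log n$. By Hoeffding's inequality and a union bound, a suitable $C_1$ ensures that, with probability at least $1-C/n$,
$$\bar V_t+1/n\le\tilde V_t\le\bar V_t+C\sqrt{h_*^{-d}\log n/t}\quad\text{for all }t.\tag{12}$$

Suppose (12) and the event in Proposition 3.2 hold. Then every element of $\mathscr E$ within $1/n$ of an element of $\mathcal A$ is feasible in every round. Hence $\mathsf T(G_t)\ge\mathsf T^*-1/n$ for all $t$. By quasi-concavity, $\bar G:=n^{-1}\sum_tG_t$ also satisfies $\mathsf T(\bar G)\ge\mathsf T^*-1/n$. Moreover,
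$$\sum_t(\langle u_t,G_t\rangle-\bar V_t)\le C\sqrt{nh_*^{-d}\log n}.$$
Proposition 3.2 now gives $\mathbb E\|\hat F_n-\bar G\|_\infty\le Cn^{-\gamma/(2\gamma+d)}\log n$. The exceptional events contribute $O(1/n)$ to the regret, and Assumption 2.2 completes the proof. ∎
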